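# How Close Can an Optimizer Get to the Hadamard Ideal? An Exact Threshold for Stable Equivariant Updates of Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The OLion optimizer follows an orthogonalization by an entrywise sign, aiming at a matrix that is both orthogonal and $\pm1$-valued. We determine how well stable methods can meet this aim. The gradient is a standard Gaussian $d_1\times d_2$ matrix, the dimensions grow, and $d_2/d_1\to\gamma\in(0,1]$. We consider every update rule that is centered, is equivariant under row and column permutations, uses boundedly many noise matrices, and has a dimension-free Lipschitz constant.

Up to closure, we characterize the entry distributions, singular values and gradient alignments that such rules attain together. The answer is a scalar diffusion and a deterministic flow of singular values, with equal variance rates, coupled by one inequality. An explicit algorithm realizes every solution to any fixed accuracy.

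Let $\delta(\gamma)$ be the least attainable sum of the root-mean-square distances to the orthogonal and sign matrices. We prove that $\delta(\gamma)>0$ for every $\gamma$, and that
$$\delta(\gamma)\sim\frac{\gamma}{\sqrt{8\log(1/\gamma)}}\qquad(\gamma\to0).$$
This rate is attained with asymptotically the same alignment as the sign of the gradient. The OLion direction stays at distance at least $\sqrt\gamma/20$.

## 1 Introduction

An optimizer for a matrix parameter can normalize its update in two ways. Muon [2] equalizes the singular values, and Lion [3] equalizes the magnitudes of the entries. Wang, Shen and Zhang [1] proposed to pursue both. They call the set of matrices with both properties the *Hadamard ideal*, and their optimizer OLion approximates it by the sign of the polar factor. They leave open what multi-step or operator-splitting solvers could achieve.

Existence is not the obstacle: sign matrices with condition number $1+o(1)$ exist in all large dimensions [6]. An optimizer, however, has to compute its update from the gradient, stably and without regard to how the neurons are numbered.

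*How close can any such method get to the Hadamard ideal, and how much of the gradient can it retain?*

We answer this for Gaussian gradients. Revealing the input gradually turns an update rule into a random walk on matrices. Each step has a *flatness* in $[0,1]$ over the entries, and another over the singular directions of the current matrix. To end at a sign matrix, the walk must concentrate its last steps on few entries. To stay orthogonal, it must avoid the directions that separate singular values. We show that the two flatnesses must sum to at least one, and that this is the only restriction.

**Contributions.** All results concern the stable rules of Assumption 4.1.

- We prove that their Jacobians split into parts that are flat over entries or flat over singular directions (Lemma 4.2).
- We characterize their possible outputs and give a matching algorithm (Theorem 4.3).
- We show that they never reach the ideal, and find the optimal distance for tall matrices, including its leading constant (Theorem 4.4).
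- We show that for tall matrices this improves at least quadratically on OLion (Corollary 4.5).

## 2 Related Work

### 2.1 Sign matrices and orthogonalized updates

**Sign after orthogonalization.** The analysis in [1] proves a descent inequality under a diagonal-isotropy assumption. Smirnova and Kravatskiy [4] show that the direction can point uphill in general.

**Approximate Hadamard matrices.** Dong and Rudelson [5] obtained sign matrices of bounded condition number in every dimension. Alexeev, Jasper and Mixon [6] improved the bound to $1+o(1)$, starting from exact Hadamard matrices. The search for orthogonal sign vectors has also been studied, by methods of statistical physics, as a model of glass [7].

### 2.2 Algorithmic thresholds and diagram methods

**Thresholds.** Building a solution from small increments is an idea from discrepancy theory [8] and spin glasses [9, 10]; Jekel, Sandhu and Shi [11] combine it with free probability. Huang and Sellke [12] proved matching barriers for Lipschitz algorithms. The closest result in form is that of Huang, Sellke and Sun [13], who describe thresholds in projection pursuit and perceptron problems by stochastic control. Our scalar diffusion is of the kind used in [10, 13]. Related algorithms and barriers are known for the symmetric perceptron [14] and random matrix discrepancy [15, 16].

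**Diagrams and freeness.** Speicher and Wendel [17] prove Gaussian equivalence for an entrywise nonlinearity applied to orthogonally invariant matrices. Our counting uses graph matrices and their separator bounds [18], in the spirit of Jones and Pesenti [19]. Potechin and Xu [20] use freeness of graph matrices to determine the Lovász number of a random graph. The inner loop of our algorithm is the resolvent expansion of a free sum [21], and resembles orthogonal message passing [22].

**Positioning.** In the threshold results above, the objective or the constraints are random. Here both constraint sets are deterministic, and nearly perfect solutions exist. The barrier comes from the symmetry and stability of the algorithm, and the two nonconvex geometries have to be followed together.

## 3 Preliminaries

**Notation.** Let $d_1\ge d_2$ and $N=d_1d_2$. Unless stated otherwise, limits are taken as $d=d_1\to\infty$ with $d_2/d_1\to\gamma\in(0,1]$. Put $\alpha=\gamma/2$. We use $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)/N$ and its norm $\|X\|$, so a sign matrix has norm one.

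Let $s(X)\in L^2(0,1)$ be the nondecreasing step function listing the singular values of $X/\sqrt{d_1}$. Then $\|s(X)\|=\|X\|$, and von Neumann's inequality reads $\langle X,Y\rangle\le\langle s(X),s(Y)\rangle$. In particular, $s$ is $1$-Lipschitz.

For random linear operators on $\mathbb R^{d_1\times d_2}$, put
$$\tau(\Gamma)=\mathbb E\operatorname{tr}\Gamma/N,\qquad(\Gamma,\Gamma')=\tau(\Gamma^\top\Gamma'),\qquad\|\Gamma\|_\tau^2=(\Gamma,\Gamma).$$

**The two sets.** Let $\mathcal A=\{X:X^\top X=d_1I\}$ and $\mathcal B=\{\pm1\}^{d_1\times d_2}$. Up to scaling, $\mathcal A\cap\mathcal B$ is the Hadamard ideal. Define
$$\operatorname{gap}(X)=\operatorname{dist}(X,\mathcal A)+\operatorname{dist}(X,\mathcal B)=\|s(X)-1\|+\big\||X|-1\big\|,$$
where $|X|$ is entrywise. The sign matrix nearest to $X$ lies within $\operatorname{gap}(X)$ of $\mathcal A$.

**Singular directions.** Full sets of singular vectors $\mathbf u_k,\mathbf v_l$ of $X$ give a Frobenius-orthonormal basis of matrix space. It consists of
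$$\frac{\mathbf u_k\mathbf v_l^\top\pm\mathbf u_l\mathbf v_k^\top}{\sqrt2}\quad(l<k\le d_2),\qquad\mathbf u_k\mathbf v_l^\top\quad(k>d_2),$$
and the $d_2=o(N)$ matrices $\mathbf u_k\mathbf v_k^\top$, which we group with the $+$ family.

We label these directions $e_\omega$ by their family and by the rescaled ranks $(k/d_2,l/d_2)$, or by $l/d_2$ alone in the third family. The limiting label space is the probability space $\Omega=\Omega_+\sqcup\Omega_-\sqcup\Omega_0$. Each $\Omega_\pm=\{0<\xi'<\xi<1\}$ has uniform measure of mass $\alpha$, and $\Omega_0=(0,1)$ has uniform measure of mass $1-\gamma$. For a function $z$ on $(0,1)$, set
$$\partial z=z(\xi)\mp z(\xi')\ \text{ on }\Omega_\pm,\qquad\partial z=z(\xi)\ \text{ on }\Omega_0.$$

A *step kernel* $w$ is a function on $\Omega$ that depends only on the family and on the positions of $\xi,\xi'$ in a finite partition of $(0,1)$ into intervals. The operator $w[X]$ multiplies $e_\omega$ by $w(\omega)$. For each interval $J$, put $M_J=\sum_{k/d_2\in J}\mathbf u_k\mathbf v_k^\top$. Then $w[X]$ is a fixed linear combination of the maps
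$$\Delta\mapsto M_JM_J^\top\Delta M_{J'}^\top M_{J'},\qquad\Delta\mapsto\Delta M_{J'}^\top M_{J'},\qquad\Delta\mapsto M_J\Delta^\top M_{J'}.\tag{1}$$

For odd $\varphi$, let $\varphi(X)$ be obtained by replacing $s=s(X)$ with $\varphi(s)$. The derivative of this map multiplies $e_\omega$ by the difference quotient $\partial\varphi(s)/\partial s$. This is the Daleckii–Krein formula [23, §V.3], applied to the symmetric dilation of $X$. Hence the matrix map has the same Lipschitz constant as $\varphi$.

## 4 Method: The Balanced Walk

We describe an update by two processes on the time interval $[0,1]$, neither of which involves the dimension.

**Entry process.** Let $W$ be a Brownian motion on a filtered probability space, and let $a_t\ge0$ be progressively measurable and square integrable. Put $x_t=\int_0^ta\,dW$.

**Singular-value flow.** Let $\mathcal K\subset L^2(0,1)$ be the cone of nonnegative nondecreasing functions. A *flow* $(s,b)$ consists of a continuous path $s_t\in\mathcal K$ and a nonnegative $b\in L^2([0,1]\times\Omega)$ such that
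$$\|s_t\|^2=\int_0^t\!\!\int_\Omega b^2,\qquad\langle z,s_{t'}-s_t\rangle\ge\frac12\int_t^{t'}\!\!\int_\Omega\frac{b^2\,\partial z}{\partial s}\tag{2}$$
for all $z\in\mathcal K$ and $t<t'$. Here $0/0=0$. This is a weak form of Dyson repulsion between singular values, with strength $b^2$. Lemma B.1 shows that $b$ determines $s_1$.

**Plans.** A *plan* is an entry process and a flow that satisfy, for almost every $t$,
$$\mathbb Ea_t^2=\int_\Omega b_t^2=:v_t,\qquad p_t+q_t\ge v_t,\qquad\text{where }p_t=(\mathbb Ea_t)^2,\ \ q_t=\Big(\int_\Omega b_t\Big)^2.\tag{3}$$
The ratios $p_t/v_t$ and $q_t/v_t$ are the two flatnesses. The *surplus* of the plan is
$$m_*=\Big(\int_0^1(p_t+q_t-v_t)\,dt\Big)^{1/2}.$$

### 4.1 The algorithm

Call controls $(a,b)$ *simple* if they are bounded, positive, constant in time on the intervals of a dyadic partition, and satisfy (3) strictly. On each interval, $b$ must be a step kernel, and $a$ must be a Lipschitz function of the increments of $W$ over earlier intervals and of finitely many auxiliary Gaussians.

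The algorithm keeps a matrix $\mathbf W_k$ whose entries play the role of $W$, and one Gaussian matrix for each auxiliary variable. The matrices $G_k,G_k'$ are independent standard Gaussians.

> **Algorithm 1 (Balanced Walk).** Fix simple controls, a small dyadic step $h$ and a depth $n$. Set $X_0=\mathbf W_0=0$ and $\Gamma_0=\Lambda_0=I$. For $k=0,\dots,1/h-1$, use the controls at time $kh$, skipping steps 1–3 when $k=0$.
>
> 1. **Multipliers.** Let $\mathbf a$ multiply each entry by $a$, evaluated on the history of that entry. Put $A=\mathbf a/\sqrt p-I$ and $B=b[X_k]/\sqrt q-I$.
> 2. **Alternate.** Starting from $R_0=I$, put $R_i'=I+AR_i$ and $R_{i+1}=I+BR_i'$.
> 3. **Scale.** Put $m_k=\sqrt{p+q-v}$, $\Gamma_k=m_k(I+B)R_n'$ and $\Lambda_k=R_n/\rho_n$, with the constant $\rho_n$ given by (8).
> 4. **Update.** Put $X_{k+1}=X_k+\sqrt h\,\Gamma_kG_k+hG_k'$ and $\mathbf W_{k+1}=\mathbf W_k+\sqrt h\,\Lambda_kG_k$.
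>
> Return $X_{1/h}$.

The $G_k$ are generated from the gradient $G$ and noise by an orthogonal change of variables, chosen so that $G$ is a positive multiple of $\sum_{k\ge1}m_kG_k$. Operators are only ever applied to matrices, and the number of matrix operations does not depend on $d$.

### 4.2 Threshold analysis

**Assumption 4.1 (Stable rule).** The update is $X=f(G,G^{(2)},\dots,G^{(r)})$, where the gradient $G$ and the noise matrices are independent standard Gaussians. The map $f$ may depend on the dimension, subject to the following.

1. It is $L$-Lipschitz in Frobenius norm, with $L$ and $r$ independent of the dimension.
2. Permuting the rows, or the columns, of all inputs permutes the output in the same way.
3. $\mathbb EX=0$. This holds, for example, when $f$ is odd.

**Scope.** The class contains any fixed number of rounds of linear combinations, odd Lipschitz maps of entries or singular values, regularized row or column normalizations, and noise injection. It therefore contains alternating projections and splitting methods with arbitrarily sharp fixed smoothings of the sign and the polar factor. Condition 1 alone gives no barrier, since a constant map can return a stored Hadamard matrix.

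Call an equivariant random matrix or operator *regular* if, for every $\varepsilon>0$, it is eventually within $\varepsilon$ of one satisfying conditions 1 and 2. Distance is measured by $(\mathbb E\|\cdot\|^2)^{1/2}$ or $\|\cdot\|_\tau$. For operators, condition 1 refers to the unnormalized Hilbert–Schmidt norm. A regular operator with uniformly bounded operator norm is *tame*.

Tame operators are closed under sums and products. Indeed, their approximants can be projected onto an operator-norm ball, on which multiplication is Lipschitz.

**Lemma 4.2 (Splitting).** *There are commuting orthogonal projections $\Pi_e,\Pi_s$ on the equivariant random operators, both fixing $I$, such that the following hold for all tame $\Gamma,\Gamma'$.*

*(a) $\|(1-\Pi_e)(1-\Pi_s)\Gamma\|_\tau\to0$.*

*(b) Each diagonal entry of $(\Pi_e\Gamma)(\Pi_e\Gamma')^\top$ equals $(\Pi_e\Gamma,\Pi_e\Gamma')+o(1)$ in $L^1$.*

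*(c) For every step kernel $w$ and any random matrices $X$,*
$$(\Pi_s\Gamma,\;w[X]\,\Pi_s\Gamma')=(\Pi_s\Gamma,\Pi_s\Gamma')\int_\Omega w+o(1).$$

Appendix A proves the lemma. Since both projections fix $I$, part (a) gives
$$\|\Pi_e\Gamma\|_\tau^2+\|\Pi_s\Gamma\|_\tau^2\ge\|\Gamma\|_\tau^2+\tau(\Gamma)^2-o(1).\tag{4}$$
This is the source of the inequality in (3).

The *outcome* of a rule is the triple $(\operatorname{Law}X_{11},\ s(X),\ \mathbb E\langle X,G\rangle)$. Its last component is the *alignment*. We compare the three components in Wasserstein-2 distance, mean $L^2$ distance and absolute value, respectively.

**Theorem 4.3 (Attainable outcomes).** *Fix $\gamma\in(0,1]$.*

*(i) For every stable rule, every sequence of dimensions has a subsequence along which the outcome converges to $(\operatorname{Law}x_1,s_1,m)$, for some plan and some $|m|\le m_*$.*

*(ii) For every plan, every $|m|\le m_*$ and every $\varepsilon>0$, some stable rule has outcome within $\varepsilon$ of $(\operatorname{Law}x_1,s_1,m)$ in all large dimensions.*

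The proof is in Appendices B and C. By Gaussian concentration, the theorem gives an exact formula for the threshold:
$$\delta(\gamma):=\inf_{\text{stable rules}}\ \liminf_{d\to\infty}\mathbb E\operatorname{gap}(X)=\inf_{\text{plans}}\Big(\|s_1-1\|+\big\||x_1|-1\big\|_{L^2}\Big).$$

**Theorem 4.4 (Distance to the Hadamard ideal).** *We have $\delta(\gamma)>0$ for every $\gamma\in(0,1]$. As $\gamma\to0$,*
$$\delta(\gamma)=(1+o(1))\frac{\gamma}{\sqrt{8\log(1/\gamma)}}.$$
*This asymptotic gap is attained by stable rules whose limiting alignment is $\sqrt{2/\pi}-o(1)$.*

**Corollary 4.5 (One OLion step).** *For standard Gaussian $G$, let $S$ be the entrywise sign of its polar factor. Then $\liminf\mathbb E\operatorname{gap}(S)\ge\sqrt\gamma/20$.*

Both are proved in Appendix D.

**Discussion and interpretation.** For square matrices the floor $\delta(1)>0$ does not depend on the Lipschitz constant or on the number of rounds. For tall matrices, further rounds reduce the gap from order at least $\sqrt\gamma$ to $o(\gamma)$. They cost nothing in alignment to leading order, because no sign matrix has larger alignment than $\operatorname{sign}(G)$, which has $\sqrt{2/\pi}$.

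The logarithm comes from staggering the entries. Entries close to $\pm1$ can supply flatness while spending almost no variance, and this pays for finishing the others.

## 5 Conclusion

For stable equivariant rules on Gaussian gradients, the entrywise and spectral geometries interact only through (3). This determines how closely such rules approach the Hadamard ideal.

Several questions remain. We have not evaluated $\delta(1)$ numerically. The barrier does not cover iteration counts that grow with the dimension, or structured gradients. The results concern a single update, and do not show that a smaller gap improves training.

## Appendix A. Proof of Lemma 4.2

**Step 1: Diagrams.** Expand the entries $\Gamma_{ij,kl}$ in orthonormal Hermite polynomials of the inputs. A *term* is specified by an output cell $ij$, an input cell $kl$, and nonzero Hermite multi-indices on finitely many cells.

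Regard cells as edges between rows and columns. The *graph* of a term consists of its labelled cells and its input cell. Its *terminals* are $i$ and $j$. Its *completed graph* has one extra edge $ij$, parallel to any existing one.

A *diagram* $D$ is an orbit of terms under row and column permutations. Let $T_D$ be the sum of its terms, scaled so that $\|T_D\|_\tau=1$. If $D$ has $n_D$ nonterminal vertices, the scaling factor is of order $d^{-n_D/2}$. The $T_D$ form an orthonormal basis of the equivariant operators.

Call a graph *nonseparable* if its edges cannot be split into two nonempty sets with at most one common vertex. Call $D$ *good* if its completed graph is nonseparable. A good diagram has

- *type e* if $T_D=I$, or if $ij$ is not an edge of its graph and deleting the terminals leaves a connected graph;
- *type s* if its graph is nonseparable.

Let $\Pi_e$ and $\Pi_s$ project onto the spans of these types. They commute and fix $I$.

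Every good diagram has at least one type. If $ij$ is an edge of the graph, removing its parallel copy preserves nonseparability. Otherwise, suppose that deleting the terminals leaves at least two components. Each is attached to both terminals, so no single vertex separates the terminals. The extra edge can then again be removed.

If $\Gamma$ is $L$-Lipschitz in $r$ input matrices, its components of Hermite degree $k$ satisfy
$$\sum_kk\|\Gamma^{(k)}\|_\tau^2=\mathbb E\|\nabla\Gamma\|_{\rm HS}^2/N\le rL^2.$$
Thus a tame operator is, up to arbitrarily small error, a combination of finitely many fixed diagrams with bounded coefficients.

**Step 2: Part (a).** It suffices to show that $(\Gamma,T_D)\to0$ when $D$ is fixed and not good, and $\Gamma$ is bounded and Lipschitz. Split the completed graph into nonempty edge sets $E_1,E_2$ with at most one common vertex, where $E_1$ contains the extra edge.

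Assign to the vertices of $D$ disjoint blocks of row or column indices, each of size proportional to $d$. Let $T$ be the part of $T_D$ in which every vertex lies in its own block. All terms of an orbit have the same coefficient in $\Gamma$, so $|(\Gamma,T_D)|\le C|(\Gamma,T)|$.

Suppose the input cell is in $E_2$. Once the index of the common vertex is fixed, $T$ factors into a function of the output cell and a function of the input cell. So $T$ has rank at most $d$, and
$$|(\Gamma,T)|\le\frac CN\sqrt d\ \mathbb E\|T\|_{\rm HS}=O\big(\sqrt{d/N}\big).$$

Otherwise, choose a labelled edge of $E_2$ and integrate by parts once in a Gaussian variable on that edge. This writes $N(\Gamma,T)$ as the expected trace pairing of $\nabla\Gamma$ with a matrix $T'$. The rows of $T'$ are indexed by the output and input cells, and its columns by the chosen cell. As before, $T'$ has rank at most $d$. Its terms remain orthogonal, because the column index records the ends of the chosen edge. Hence $\mathbb E\|T'\|_{\rm HS}^2=O(N)$. Since $\|\nabla\Gamma\|_{\rm op}\le L$, the same bound follows.

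**Step 3: Part (b).** For $D,D'$ of type e, we show that a diagonal entry of $T_DT_{D'}^\top$ has vanishing variance. If either operator is $I$, this entry is constant.

Otherwise the variance is a sum of covariances, each involving four terms with the same terminals. Terms 1 and 2 share their input cell, as do terms 3 and 4. The covariance vanishes unless every edge belongs to at least two terms. So every nonterminal index is used at least twice. By the normalization, patterns in which one is used more than twice contribute $o(1)$.

In the remaining patterns, adjacent nonterminal vertices belong to the same two terms. Each input cell has a nonterminal end. By connectivity, terms 1 and 2 therefore share no nonterminal vertex with terms 3 and 4. Every edge has a nonterminal end, so the two products are independent and their covariance is zero.

**Step 4: Part (c).** By approximation and polarization, let $\Gamma=\Gamma'$ be a finite combination of type s diagrams, and put $\sigma=\|\Gamma\|_\tau$. Rearrange $\Gamma\Gamma^\top$ into two matrices:
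$$K_{(i,i'),(j,j')}=K'_{(i,j'),(i',j)}=N^{-1/2}(\Gamma\Gamma^\top)_{ij,i'j'}.$$
We claim that
$$\mathbb E\operatorname{tr}(KK^\top)^2=\sigma^8+o(1),\qquad\mathbb E\operatorname{tr}(K'K'^\top)^2=o(1).\tag{5}$$

Both traces expand into products of eight terms $1,1',\dots,4,4'$. Terms $l$ and $l'$ share their input cell. Cyclically, terms $l$ and $l+1$ share a terminal $y_l$, and terms $l'$ and $(l+1)'$ share a terminal $y_l'$. For $K$, the vertices $y_l,y_l'$ are both rows or both columns. For $K'$, one is a row and the other a column.

In a nonzero contribution, every edge belongs to at least two terms. Let $k_y\ge2$ count the terms containing the vertex $y$, and put $M=\sum_y(k_y-2)$. If $n=\sum_yk_y$, there are $(n-M)/2$ distinct vertices. The normalization is of order $N^{-2}d^{-(n-16)/2}$. A pattern of coincidences therefore contributes $O(d^{4-M/2})$.

Order the terms as $1,1',2,2',3,3',4,4'$. In a given term, let $P$ be the set of vertices that also occur earlier, and $F$ the set that also occur later. Then $M$ is the sum of $|P\cap F|$ over the terms. Every edge lies within $P$ or within $F$, so nonseparability gives
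$$|P\cap F|\ge\min(|P|,|F|,2).$$
The shared cells and terminals give the successive lower bounds $0,2,1,1,1,1,2,0$. Hence $M\ge8$.

Suppose $M=8$. Terms 2 and 3 have $|F|\ge2$, so they must have $|P|=1$. Thus term 2 meets $1\cup1'$ only in $y_1$, and term 3 meets the earlier terms only in $y_2$. The same holds after rotating or reflecting the cycle, or exchanging all primes. Different pairs therefore share no edge, and terms $l,l'$ have the same edge set.

Now $y_1'$ belongs to both term 2 and term $1'$, so $y_1'=y_1$. Likewise $y_l'=y_l$ for every $l$. This is impossible for $K'$. For $K$, what remains is four pairs of identical terms, disjoint apart from their terminals. These sum to $\sigma^8+o(1)$, which proves (5).

Let $\iota_1,\iota_2$ be the vectorized identity matrices of sizes $d_1,d_2$, scaled to unit length. The variable $\iota_1^\top K\iota_2=\operatorname{tr}(\Gamma\Gamma^\top)/N$ has mean $\sigma^2$ and lies in $[0,\|K\|_{\rm op}]$. By (5) and Jensen's inequality, this variable and the top singular value of $K$ both equal $\sigma^2+o(1)$ in probability, and the second singular value is $o(1)$. With the fourth-moment bound, this gives
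$$\mathbb E\|K-\sigma^2\iota_1\iota_2^\top\|_{\rm op}\to0,\qquad\mathbb E\|K'\|_{\rm op}\to0.$$

For each map $H$ in (1), $\operatorname{tr}(\Gamma^\top H\Gamma)/N$ is the bilinear form of $K$ or $K'$ on two vectors of bounded length. So it equals $\sigma^2\operatorname{tr}(H)/N+o(1)$ in $L^1$, uniformly in $X$. This proves (c). ∎

## Appendix B. Singular-Value Flows

**Lemma B.1 (Stability).** *Any two flows satisfy $\|s_1-\tilde s_1\|\le\|b-\tilde b\|_{L^2}$.*

*Proof.* Taking $z(\xi)=\xi$ in (2) shows that $b=0$ almost everywhere on $\{\partial s=0\}$, and similarly for $\tilde b$.

We double the time variable, following Kruzhkov [24]. On the strip $|t-t'|<\varepsilon$ in $[0,1]^2$, apply (2) in $t$ with $z=\tilde s_{t'}$, and in $t'$ with $z=s_t$. Integrate over the other variable and add. The boundary terms along the two long sides cancel, leaving $2\varepsilon\langle s_1,\tilde s_1\rangle+o(\varepsilon)$.

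The integrand on the right is
$$\frac12\Big(b_t^2\,\frac{\partial\tilde s_{t'}}{\partial s_t}+\tilde b_{t'}^2\,\frac{\partial s_t}{\partial\tilde s_{t'}}\Big)\ge b_t\tilde b_{t'}.$$
Divide by $2\varepsilon$ and use continuity of translation in $L^2$ to get $\langle s_1,\tilde s_1\rangle\ge\iint b\tilde b$. The norm identity in (2) finishes the proof. ∎

Consider a walk with $X_0=0$ and $X_{k+1}=X_k+\sqrt h\,\Gamma_k\mathbf G_k$ for $k<1/h$. Here $\mathbf G_k$ is a fresh tuple of standard Gaussian matrices, $\Gamma_k$ depends on the past, and $\|\Gamma_k\|_{\rm op}\le L$. Its *profile* is
$$\beta(t,\omega)=\|\Gamma_k^\top e_\omega\|_F^2,\qquad k=\lfloor t/h\rfloor,$$
computed in the singular directions of $X_k$ and averaged over directions with the same label.

**Lemma B.2 (Limits of walks).** *Suppose that $h\to0$, $d\to\infty$, $L$ is fixed, and $\max_k\mathbb E\|s(X_k)-\mathbb Es(X_k)\|^2\to0$. Along a subsequence, $s(X_{\lfloor t/h\rfloor})\to s_t$ in $L^2$ and $\mathbb E\beta\to b^2$ weak-$*$, where $(s,b)$ is a flow. Moreover, for even $\psi$ with $\psi''\in C_c^\infty$,*
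$$\int\psi(s_{t'})-\int\psi(s_t)=\frac12\int_t^{t'}\!\!\int_\Omega b^2\,\frac{\partial\psi'(s)}{\partial s}.\tag{6}$$

*Proof.* For unit vectors $\mathbf u,\mathbf v$, the variable $\mathbf u^\top X_k\mathbf v$ is $L$-subgaussian. A net argument bounds $\|X_k\|_{\rm op}/\sqrt d$ in every $L^p$. Also $\mathbb E\|X_k-X_l\|^2\le L^2h|k-l|$ and $0\le\beta\le L^2$. The theorems of Helly, Arzelà–Ascoli and Banach–Alaoglu give the subsequence. Orthogonality of the increments gives the norm identity in (2).

Fix bounded continuous functions $z\in\mathcal K$ and $\theta(t,\omega)$. Condition on the past, and write $X=X_k$ and $\Delta=X_{k+1}-X_k=\sum_\omega\Delta_\omega e_\omega$. Let $Z$ have the singular vectors of $X$, with $s(Z)$ the discretization of $z$.

We rotate $Z$ towards $\Delta$. In singular coordinates, with $F=E_{lk}-E_{kl}$ and $D=\operatorname{diag}(z_k)$,
$$FD\mp DF=(z_k\mp z_l)(E_{lk}\pm E_{kl})\quad(l<k\le d_2),\qquad FD=-z_lE_{kl}\quad(k>d_2).$$
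Hence there are antisymmetric matrices $Y,Y'$, linear in $\Delta$, such that the skew operator $\mathcal R(H)=YH-HY'$ satisfies
$$\mathcal RZ=\sum\theta\,\partial z\,\Delta_\omega e_\omega,\qquad\mathcal RX=\sum\theta\,\partial s(X)\,\Delta_\omega e_\omega.$$
The Frobenius norms of $Y,Y'$ are at most $C\|\Delta\|_F/\sqrt d$. They are therefore Gaussian with covariance $O(h/d)$, and their operator norms are $O(\sqrt h)$ in every $L^p$.

The matrix $e^{\mathcal R}Z$ has the singular values of $Z$. By von Neumann's inequality and Taylor expansion,
$$\begin{aligned}\mathbb E\langle s(Z),s(X+\Delta)\rangle&\ge\mathbb E\langle e^{\mathcal R}Z,X+\Delta\rangle\\&=\langle s(Z),s(X)\rangle+\mathbb E\langle\mathcal RZ,\Delta\rangle-\tfrac12\mathbb E\langle\mathcal RZ,\mathcal RX\rangle+O\big(h^{3/2}(1+\|X\|)\big).\end{aligned}$$
Summing over the steps and passing to the limit gives
$$\langle z,s_{t'}-s_t\rangle\ge\int_t^{t'}\!\!\int_\Omega b^2\,\partial z\,\big(\theta-\tfrac12\theta^2\partial s\big).$$
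By approximation, this holds for all $z\in\mathcal K$ and bounded measurable $\theta$. Take $\theta=\min(n,1/\partial s)$ and let $n\to\infty$ to obtain (2).

For (6), expand $\int\psi(s(X+\Delta))$ to second order. Its Hessian is the derivative of $X\mapsto\psi'(X)$, described in Section 3. Since $\psi'''$ has an integrable Fourier transform, the remainder is at most $C_\psi\|\Delta/\sqrt d\|_{\rm op}^3$. This has mean $O(h^{3/2})$, so we may again sum and pass to the limit. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 Every stable rule gives a plan

**Step 1: A walk.** Write the inputs as the endpoint of a Brownian motion $\mathbf B_t$. By the Clark–Ocone formula,
$$X=\int_0^1\Gamma_t\,d\mathbf B_t,\qquad\Gamma_t=\mathbb E[\nabla f(\mathbf B_1)\mid\mathbf B_t].$$
The process $\Gamma_t$ is a martingale with $\|\Gamma_t\|_{\rm op}\le L$. Freezing it on intervals of length $h$ changes the integral by at most $L\sqrt h$ in $L^2$. Take $h=1/d$.

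Each normalized singular value of $\mathbb E[X\mid\mathbf B_t]$ has variance at most $L^2/d$, by the Gaussian Poincaré inequality. Lemma B.2 therefore applies to the frozen walk and gives a flow $(s,b)$ satisfying (6).

The $(1,1)$ entry of the frozen integral is a continuous martingale whose quadratic variation has density $(a_t^d)^2\le L^2$. Along a further subsequence, it converges in law, together with its quadratic variation, to a continuous martingale $x$. On an extension of the probability space, $x=\int a\,dW$ with $0\le a\le L$. By Skorokhod representation we may assume $(a^d)^2\to a^2$ weak-$*$ in $L^\infty(dt\times\mathbb P)$. Subgaussian tails give Wasserstein-2 convergence of the terminal laws.

**Step 2: The inequality.** For a unit direction $u$ and an independent standard Gaussian tuple $\mathbf G$, integration by parts gives
$$\nabla_u\Gamma_t=(1-t)^{-1/2}\,\mathbb E_{\mathbf G}\big[\nabla_uf(\mathbf B_t+\sqrt{1-t}\,\mathbf G)\otimes\mathbf G\big].$$
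By Bessel's inequality, its Hilbert–Schmidt norm is at most $L/\sqrt{1-t}$. So the $r$ blocks of $\Gamma_t$ are tame, uniformly for $t$ bounded away from $1$.

At the frozen times, let $v^d,p^d,q^d$ be the squared norms of $\Gamma_t,\Pi_e\Gamma_t,\Pi_s\Gamma_t$, summed over the blocks. Pass to weak-$*$ limits $v,\bar p,\bar q$, and to a limit $m$ of $\mathbb E\langle X,G\rangle$. Then $v_t=\mathbb Ea_t^2=\int b_t^2$. By integration by parts, $\tau$ of the first block equals $\mathbb E\langle X,G\rangle$. So (4) gives
$$\bar p+\bar q\ge v+m^2.$$

Apply Cauchy–Schwarz to each row in $p^d=(\Gamma_t,\Pi_e\Gamma_t)$. Lemma 4.2(b) yields $p^d\le(\mathbb Ea_t^d)^2+o(1)$. For $\varepsilon>0$,
$$(\mathbb Ea_t^d)^2\le\mathbb E\frac{(a_t^d)^2}{a_t+\varepsilon}\cdot\mathbb E(a_t+\varepsilon).$$
Taking weak limits and then $\varepsilon\to0$ gives $\bar p_t\le(\mathbb Ea_t)^2$.

For a positive step kernel $w$, insert $w^{-1/2}[X_k]$ and $w^{1/2}[X_k]$ in $q^d=(\Gamma_t,\Pi_s\Gamma_t)$. Cauchy–Schwarz and Lemma 4.2(c) give
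$$\bar q_t\le\int_\Omega\frac{b_t^2}{w}\cdot\int_\Omega w.$$
Taking the infimum over a countable dense family of $w$ gives $\bar q_t\le(\int b_t)^2$. Thus (3) holds and $m^2\le m_*^2$. ∎

### C.2 Every plan gives a stable rule

We prove a slightly stronger statement. Part (ii) is the case $b^\circ=b$.

**Proposition C.1.** *Let $(a,b)$ satisfy (3), let $|m|\le m_*$, and let $(s^\circ,b^\circ)$ be any flow. For every $\varepsilon>0$ there is a stable rule for which, in all large dimensions, the entry law and alignment are within $\varepsilon$ of $\operatorname{Law}x_1$ and $m$, and*
$$\mathbb E\|s(X)-s_1^\circ\|\le\|b-b^\circ\|_{L^2}+\varepsilon.$$

**Step 1: Simple controls.** Replace $a^2,b^2$ by $a^2+\eta^2,b^2+\eta^2$, with $\eta$ small. By Minkowski's inequality, $p+q-v$ increases by at least $\eta^2$.

Next approximate in $L^2$ by bounded positive controls that are constant on dyadic intervals, with $b$ a step kernel. In law, the successive values of $a$ can be written as measurable functions of earlier Brownian increments and auxiliary Gaussians. Approximate these by Lipschitz functions, and rescale $b$ on each interval to match the variances.

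The functions $p,q,v$ converge in $L^1(dt)$ under this approximation. Hence strict inequality in (3) fails only on intervals of vanishing total length. On those intervals, put $a=b=\eta$. These changes move $a$, $b$ and $m_*$ arbitrarily little, so we may assume the controls are simple and run Algorithm 1.

**Step 2: Regularity.** Fix $h$ and $n$. We show by induction that $X_k,\mathbf W_k$ are regular and that $A,B$ are tame.

Regular matrices are closed under equivariant Lipschitz maps and under $L^2$ approximation. Their singular values concentrate, by the Poincaré inequality applied to the approximants. Tameness of $A$ is immediate.

For $B$, write $X_k=Y+hG_{k-1}'$ with $Y$ independent of $G_{k-1}'$. Let $\varphi$ be the odd ramp that rises from $0$ to $1$ on an interval of length $\eta$ in $[0,\infty)$. Let $\nu$ be the fraction of normalized singular values in that interval. All difference quotients of $\varphi$ are nonnegative, so integration by parts gives
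$$1\ge\mathbb E\langle G_{k-1}',\varphi(X_k)\rangle\ge\frac{h\,d_2}{2\eta\,d_1}\,\mathbb E\nu^2.$$
Short intervals thus contain few singular values. Together with concentration, this shows that each $\sqrt{d_1}M_J$ in (1) is approximated in $L^2$ by Lipschitz functions $\varphi(X_k)$. Hence $B$ is tame.

Finally, $\Gamma_kG_k$ and $\Lambda_kG_k$ arise from $G_k$ by finitely many sums, entrywise multiplications and maps (1). Each intermediate matrix is conditionally Gaussian with bounded covariance. Clip its entries before an entrywise multiplication, and its normalized singular values before a map (1). This makes the operation Lipschitz, and the $L^2$ error vanishes as the clipping level grows. The induction is complete.

**Step 3: The inner loop.** Call a tame $R$ *e-flat* if $\|R-\Pi_eR\|_\tau\to0$, and define *s-flat* in the same way. We have $\tau(B)\to0$ and $\tau(B^2)\to v/q-1$. By the convergence in Step 4 for the earlier steps of the walk, $\tau(A)\to0$ and $\tau(A^2)\to v/p-1$.

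If $R$ is e-flat, Lemma 4.2(b) gives
$$\|\Pi_e(AR)\|_\tau^2=(\Pi_e(AR),A\,\Pi_eR)+o(1)=o(1),\qquad\|AR\|_\tau^2=(v/p-1)\|R\|_\tau^2+o(1).$$
By part (a), $AR$ is therefore s-flat and asymptotically orthogonal to $I$. In the same way, part (c) shows that $B$ sends s-flat operators to e-flat operators asymptotically orthogonal to $I$, and multiplies squared norms by $v/q-1$.

So each $R_i$ is e-flat, each $R_i'$ is s-flat, and $\tau(\Gamma_k)\to m_k$. The recursion also gives two expressions for the step:
$$\Gamma_k=\frac{m_k}{\sqrt q}\,b[X_k]R_n'=\frac{m_k}{\sqrt p}\,\mathbf aR_n+m_k(R_{n+1}-R_n).\tag{7}$$
The limiting norms $\rho_i,\rho_i'$ of $R_i,R_i'$ satisfy
$$\rho_0=1,\qquad\rho_i'^2=1+(v/p-1)\rho_i^2,\qquad\rho_{i+1}^2=1+(v/q-1)\rho_i'^2.\tag{8}$$

The strict inequality $p+q>v$ is equivalent to $(v/p-1)(v/q-1)<1$. Hence, as $n\to\infty$, we have $m_k\rho_n\to\sqrt p$ and $m_k\rho_n'\to\sqrt q$. Moreover $R_{n+1}-R_n=BA(R_n-R_{n-1})$, so its limiting norm decays geometrically. These rates do not depend on $h$. For fixed $n$, neither does the bound on $\|\Gamma_k\|_{\rm op}$.

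**Step 4: Entries.** Given the past, $(\Lambda_kG_k)_{11}$ is a centered Gaussian. Its variance tends to $1$ in $L^1$, by Lemma 4.2(b). These variables therefore converge jointly to independent standard Gaussians, independent of the auxiliary variables.

By (7) and orthogonality of increments, $X_{1/h}$ differs from $\sum_k\sqrt h\,\mathbf a\Lambda_kG_k$ by an $L^2$ error whose limit in $d$ vanishes as $n\to\infty$ and $h\to0$. The $(1,1)$ entry of this sum converges in law to $x_1$, with bounded fourth moments.

**Step 5: Singular values.** For each step kernel $w$, (7) and Lemma 4.2(c) give
$$(\Gamma_k,w[X_k]\Gamma_k)\to\int_\Omega w\,(b^{(n)})^2,\qquad b^{(n)}:=\frac{m_k\rho_n'}{\sqrt q}\,b.$$
The extra noise $hG_k'$ adds only $h$ to the profile.

Fix $n$, and take any sequence with $h\to0$ and $d\to\infty$ sufficiently fast. By Lemma B.2, every subsequential limit is a flow with control $b^{(n)}$. Lemma B.1 then gives
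$$\limsup_{h\to0}\ \limsup_{d\to\infty}\ \mathbb E\|s(X_{1/h})-s_1^\circ\|\le\|b^{(n)}-b^\circ\|_{L^2},$$
and $b^{(n)}\to b$ as $n\to\infty$.

**Step 6: Alignment.** With $G=\sum_{k\ge1}m_kG_k/(\sum m_k^2)^{1/2}$, we get
$$\mathbb E\langle X_{1/h},G\rangle\to\Big(h\sum m_k^2\Big)^{1/2},$$
which tends to $m_*$ as $h\to0$. Mixing $\pm G$ with an unused noise matrix gives any $|m|\le m_*$.

Choose $n$ large and then $h$ small. Replace the regular, centered matrix $X_{1/h}$ by a close Lipschitz approximant, and subtract the mean of that approximant. The result is the required stable rule. ∎

## Appendix D. Proofs of Theorem 4.4 and Corollary 4.5

Write $\varepsilon_A=\|s_1-1\|$, $\varepsilon_B=\||x_1|-1\|_{L^2}$ and $V(t)=\int_t^1v$. For small $\gamma$, put
$$\ell=\log(1/\gamma),\qquad V_0=\gamma/\ell,\qquad\varepsilon_0=\sqrt{\alpha V_0}=\gamma/\sqrt{2\ell}.$$
The claimed threshold is $\varepsilon_0/2$. In this appendix, $o(1)$ refers to $\gamma\to0$ with the other parameters fixed.

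### D.1 Lower bounds

Take a plan obtained from a stable rule in C.1, so that (6) holds. Fix a time $t_0$.

**Step 1: The cost of staying orthogonal.** For $0<\eta<1/8$, choose an even smoothed Huber function $\psi$, with $\psi''\in C_c^\infty$, such that

- $\min\{(y-1)^2,\eta^2\}\le\psi(y)\le(y-1)^2$ for $y\ge0$;
- $\psi''=2$ on $[1-\eta,1+\eta]$;
- $\psi''\ge-C\eta$ everywhere.

To construct it, let $\psi'$ be nondecreasing on $[1/2,\infty)$ and constant on each side of $[1-2\eta,1+2\eta]$. Then interpolate monotonically, as an odd function, across $[-1/2,1/2]$.

Let $S_t\subset\Omega_+$ be the set on which both singular values lie within $\eta$ of $1$. The difference quotient in (6) equals $2$ on $S_t$ and is at least $-C\eta$ elsewhere. Put $E=\varepsilon_A^2+C\eta V(t_0)$. Then (6) gives
$$\int_{t_0}^1\!\int_{S_t}b^2\le E,\qquad\int\psi(s_t)\le E\quad(t\ge t_0).$$
The second bound implies $|S_t|^{1/2}\ge\sqrt\alpha\,(1-E/\eta^2)$.

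By (3), $\|b_t-\sqrt{q_t}\|^2=v_t-q_t\le p_t$, and so $\sqrt{q_t}\ge\sqrt{v_t}-\sqrt{p_t}$. Therefore
$$\|b_t1_{S_t}\|\ge|S_t|^{1/2}\sqrt{v_t}-(1+\sqrt\alpha)\sqrt{p_t}.$$
For any deterministic $\lambda\ge0$ in $L^2[t_0,1]$, Cauchy–Schwarz now gives
$$\|\lambda\|\sqrt E\ \ge\ \sqrt\alpha\,(1-E/\eta^2)\int\lambda\sqrt v-(1+\sqrt\alpha)\int\lambda\sqrt p.\tag{9}$$
Put $Z_t=\int_{t_0}^t\lambda\,dW$ and $\sigma=\operatorname{sign}x_1$, with $\operatorname{sign}0=1$. By Itô's isometry,
$$\int\lambda\sqrt p=\mathbb E[x_1Z_1]\le\mathbb E[\sigma Z_1]+\varepsilon_B\|\lambda\|.\tag{10}$$

**Step 2: Positivity.** Suppose $\delta(\gamma)=0$. Fix a small $V>0$. For plans with small gap, $V(0)$ is close to $1$, so we can choose $t_0$ with $V(t_0)=V$. Take $\lambda=\sqrt{v/V}$.

The event $\sigma\ne\operatorname{sign}x_{t_0}$ has probability at most $\mathbb E(\sigma-x_{t_0})^2\le(\sqrt V+\varepsilon_B)^2$. Since $Z_1$ is a standard Gaussian independent of $x_{t_0}$, Hölder's inequality gives $\mathbb E[\sigma Z_1]\le C(\sqrt V+\varepsilon_B)^{3/2}$.

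Let $\varepsilon_A,\varepsilon_B\to0$ in (9) and divide by $\sqrt V$:
$$\sqrt{C\eta}\ge\sqrt\alpha\,(1-CV/\eta)-CV^{1/4}.$$
Letting $V\to0$ and then $\eta\to0$ gives a contradiction.

**Step 3: The sharp constant.** We may assume $\varepsilon_A+\varepsilon_B\le\varepsilon_0$. Fix a large $K$ and a small $\kappa>0$. Choose $t_0$ with $V(t_0)=KV_0$, and put
$$y(t)=V(t)/V_0,\qquad\lambda_t=e^{-2y(t)}\sqrt{v_t/V_0},\qquad g(t)=\tfrac12e^{-2y(t)},\qquad\eta=\gamma\ell^{-1/4}.$$
Then $g$ is nondecreasing, $\operatorname{Var}Z_t\le g(t)^2$ and $\|\lambda\|\le1/2$. Also
$$\sqrt\alpha\int\lambda\sqrt v=\tfrac12\varepsilon_0(1-e^{-2K}),\qquad\sqrt E\le\varepsilon_A+o(\varepsilon_0),\qquad E/\eta^2\to0.$$

It remains to bound $\mathbb E[\sigma Z_1]$. Let $\sigma_0=\operatorname{sign}\mathbb E[\sigma\mid\mathcal F_{t_0}]$. For $t\ge t_0$, consider the right-continuous martingale $U_t=1-\sigma_0\mathbb E[\sigma\mid\mathcal F_t]\in[0,2]$. It satisfies
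$$\mathbb E[U_t(2-U_t)]\le\mathbb E(\sigma-x_t)^2\le V(t)+o(V_0).\tag{11}$$
Since $U_{t_0}\le1$, we get $\mathbb EU_{t_0}\le(K+o(1))V_0$.

Let $T$ be the first time $t\ge t_0$ at which $U_t\ge\kappa$, or $1$ if there is none. Then $\mathbb P(T<1)\le\mathbb EU_{t_0}/\kappa=O(V_0)$. Since $\mathbb E[\sigma_0Z_1]=0$, optional stopping gives
$$\mathbb E[\sigma Z_1]=-\mathbb E[\sigma_0U_1Z_1]\le\mathbb E[U_T|Z_T|]+2\,\mathbb E|Z_1-Z_T|\le\mathbb E[U_T|Z_T|]+O(V_0).$$

Divide $[t_0,1]$ into boundedly many intervals on which $g$ varies by a factor at most $\sqrt{1+\kappa}$. By the Gaussian maximal inequality, outside an event of probability $O(\gamma^{1+\kappa})$,
$$|Z_t|\le(1+\kappa)\sqrt{2\ell}\,g(t)\quad\text{for all }t\ge t_0.$$
The exceptional event contributes $o(V_0)$ to $\mathbb E[U_T|Z_T|]$.

By optional stopping and (11),
$$\mathbb E[U_T;T>t]=\mathbb E[U_t;T>t]\le\frac{V(t)+o(V_0)}{2-\kappa}.$$
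Using $\int_0^\infty ye^{-2y}dy=1/4$, we obtain
$$\mathbb E[U_Tg(T)]=g(t_0)\,\mathbb EU_{t_0}+\int\mathbb E[U_T;T>t]\,dg(t)\le V_0\Big(Ke^{-2K}+\frac1{8-4\kappa}+o(1)\Big).$$

Finally, $\sqrt{2\ell}\,V_0=2\varepsilon_0$ and $V_0=o(\varepsilon_0)$. Substituting in (9) and (10) yields
$$\frac{\varepsilon_A+\varepsilon_B}{2\varepsilon_0}\ge\frac{1-e^{-2K}}2-2(1+\kappa)\Big(Ke^{-2K}+\frac1{8-4\kappa}\Big)-o(1).$$
The constant on the right tends to $1/4$ as $K\to\infty$ and $\kappa\to0$. Hence $\delta(\gamma)\ge(1-o(1))\,\varepsilon_0/2$. ∎

### D.2 The matching upper bound

**Step 1: Reduction to the entry process.** Take any entry process with $x_1\in\{\pm1\}$. Let $b_t^\circ$ vanish on $\Omega_+$ and equal $\sqrt{v_t/(1-\alpha)}$ elsewhere. Substitution in (2) shows that $s_t^\circ\equiv(\int_0^tv)^{1/2}$ is a flow with this control, and $s_1^\circ=1$.

In $L^2(\Omega)$, the angle between $b_t^\circ$ and the constant function has sine $\sqrt\alpha$. Rotate $b_t^\circ$ towards the constant function until this sine is $\min(\sqrt{p_t/v_t},\sqrt\alpha)$, and call the result $b_t$. Then $b_t\ge0$ and $q_t=v_t-\min(p_t,\alpha v_t)$, so (3) holds. Moreover,
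$$\|b-b^\circ\|_{L^2}^2\le\frac{\mathcal C}{1-\alpha},\qquad\mathcal C:=\int\big(\sqrt{\alpha v_t}-\sqrt{p_t}\big)_+^2\,dt.$$

By Proposition C.1, it suffices to achieve cost $\mathcal C\le(\frac14+o(1))\alpha V_0$ and surplus $m_*\ge\sqrt{2/\pi}-o(1)$. Both quantities are invariant under deterministic time changes, so we may use any time interval.

**Step 2: Hops.** Let $\Phi$ be the standard normal distribution function. A *hop* from $\pm r$ to $\{-r',r'\}$, where $0\le r<r'$, is the martingale
$$\pm r'\Big(1-2\Phi\Big(\frac{W_u-\vartheta}{\sqrt{1-u}}\Big)\Big),\qquad\Phi(-\vartheta)=\frac{1-r/r'}2,$$
run on its own clock $u\in[0,1]$. Its variance is $\Theta=r'^2-r^2$. Gaussian integration shows that its absolute volatility satisfies
$$\mathbb Ea_u=c:=2r'\Phi'(\vartheta),\qquad\mathbb Ea_u^2=c^2\,\frac{e^{\vartheta^2u/(1+u)}}{\sqrt{1-u^2}}.$$

For $1/2\le r'\le1$ and small $\Theta$, Gaussian tail estimates give three facts.

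- We have $c\asymp\Theta\sqrt{\log(1/\Theta)}$. If $r'=1$, then $c\sim\Theta\sqrt{\log(1/\Theta)/2}$ as $\Theta\to0$.
- For $u\le1/2$, we have $\mathbb Ea_u^2=O(\Theta)$.
- The variance spent before any fixed $u<1$ is $o(\Theta)$ as $\Theta\to0$.

**Step 3: Preparation at negligible cost.** Fix a large $K$ and a small $\kappa$, and put $\zeta=K^{-2/3}$. Let $r_j^2=1-2^jKV_0$ for $0\le j\le J$, where $J$ is maximal with $2^JKV_0\le\kappa$. The absolute value of the process will hop along
$$0\to r_J\to\dots\to r_0\to1.$$

Run the first hop until clock $1-\kappa$. Then use an independent coin to split the probability space into two halves. The *early part* of a hop is the clock interval $[1-\kappa,1-\kappa/2]$ for the first hop, $[0,\zeta]$ for the last, and $[0,1/2]$ for the others. The *late part* is what follows it.

Proceed in slots of unit length. In the first slot, one half finishes the first hop while the other runs its early part. In each later slot, both halves run their next part, so that one is early and one is late. Early parts run at constant clock speed, and the other parts at constant variance rate. Continue until one half has completed the early part of the last hop.

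In the periods involving the first hop, $p/v$ is bounded below by a positive constant depending only on $\kappa$. In any other slot, let $\Theta\ge KV_0$ be the variance of the hop in its early part. The other hop has variance at most $2\Theta$. Hence $v=O(\Theta)$ and $p\ge c_1\zeta\,\Theta^2\log(1/\Theta)$. For small $\gamma$ this gives
$$p/v\ge c_2\,\zeta K\gamma,$$
with absolute constants $c_1,c_2>0$. So for large $K$ and small $\gamma$, we have $p\ge\alpha v$ throughout, and the cost so far is zero.

Now let the other half run the early part of the last hop. This spends variance $o(V_0)$ and costs $o(\alpha V_0)$.

**Step 4: The staggered finish.** Draw an independent $\xi$, uniform on $[0,K]$.Let the time parameter $y$ decrease from $\infty$ to $0$. Run the last hop with clock
$$u=\zeta+(1-\zeta)e^{-4(y-\xi)}\qquad(y\ge\xi),$$
stopping at $y=\xi$. This hop has $c=(1+o(1))K\sqrt{\alpha V_0}$. Thus, for $y\le K$,
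$$\sqrt{p_y}=\frac cK\int_0^y2\sqrt{1-\zeta}\,e^{-2(y-\xi)}\,d\xi=(1+o(1))\sqrt{\alpha V_0(1-\zeta)}\,(1-e^{-2y}).$$

The variance rate $v_y$ is the convolution of the density of $\xi$ with a nonnegative function of the lag $y-\xi$, whose integral is at most $KV_0$. Hence $v_y\le V_0$. By the last fact in Step 2, that function concentrates at lag zero, so $\int_{y>K}v_y\,dy=o(V_0)$. Therefore
$$\frac{\mathcal C}{\alpha V_0}\le\int_0^K(e^{-2y}+\zeta)^2\,dy+o(1)\le\big(\tfrac12+K^{-1/6}\big)^2+o(1).$$

The initial run of the first hop has $c^2=2r_J^2/\pi$. It gives $m_*^2\ge(2/\pi)(1-\kappa)^2-\alpha$. Letting $K\to\infty$ and $\kappa\to0$ sufficiently slowly as $\gamma\to0$ completes the proof of Theorem 4.4. ∎

### D.3 Proof of Corollary 4.5

Let $s_{\rm MP}=\lim s(G)$ and $\mu=\int s_{\rm MP}$. By the Marchenko–Pastur law, $\int s_{\rm MP}^2=1$, $\operatorname{Var}(s_{\rm MP}^2)=\gamma$ and $s_{\rm MP}\le2$. Hence $1-\mu^2=\operatorname{Var}(s_{\rm MP})\ge\gamma/16$.

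Let $Q\in\mathcal A$ be the scaled polar factor of $G$. Rotational invariance gives $\mathbb E[G\mid Q]=(\mu+o(1))Q$ as $d\to\infty$, and $Q_{11}$ tends to a standard Gaussian. So the alignment of $S=\operatorname{sign}Q$ tends to $\mu\sqrt{2/\pi}$. Neither the limiting singular values of $G$ nor the limiting entries of $Q$ have an atom at zero. Therefore $S$ is approximated in $L^2$ by stable rules.

Take the plan of such a rule, with alignment $m$, and put $P=\int_0^1p$. Using (10) with $t_0=0$ and $\lambda=\sqrt p$ gives $\sqrt P\le\sqrt{2/\pi}+\varepsilon_B$.

By Lemma B.2 applied to an isotropic walk, $(\int_0^tq)^{1/2}s_{\rm MP}$ is a flow with control $\sqrt{q_t}$. By Lemma B.1, the squared distance from $s_1$ to its endpoint is at most $\int(v-q)\le P-m^2$. Every multiple of $s_{\rm MP}$ is at distance at least $\sqrt{1-\mu^2}$ from the constant $1$. Thus
$$\varepsilon_A\ge\sqrt{1-\mu^2}-\sqrt{P-m^2}.$$
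As the approximation improves, $\varepsilon_B\to0$ and $m^2\to2\mu^2/\pi$. We conclude that
$$\liminf\mathbb E\operatorname{gap}(S)\ge\big(1-\sqrt{2/\pi}\big)\sqrt{1-\mu^2}\ge\sqrt\gamma/20.\qquad∎$$
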